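\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\typ}{\mathbf{1}_{\mathrm{typ}}}

\title{Belief tree search in Bayesian reinforcement learning has sample complexity subpolynomial in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief tree search plans by drawing models from the posteriors at hypothetical future histories. For a general prior over finite Markov decision processes, known methods need a number of draws that is exponential in the effective horizon $H$, or polynomial with a degree that grows with the size of the process. This paper shows that the true exponent is zero. For fixed numbers of states and actions and fixed $\epsilon$, a single agent is $\epsilon$-Bayes-optimal for every prior and draws only $\exp((\log\log H)^{\CO(1)})$ posterior samples in its whole life. No conjugacy, independence, smoothness or mixing is assumed. We also show that $\Omega(\log H)$ samples are necessary, and that an agent which samples only from its current belief needs polynomially many. The bounds concern samples, not running time.
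\end{abstract}

\section{Introduction}

Bayes-optimal behaviour in an unknown Markov decision process (MDP) is the solution of a planning problem on a tree of beliefs \citep{duff}. \citet{dimitrakakis} measured the cost of searching this tree by the number of MDPs drawn from the beliefs at its nodes. He suggested that the regularity of Bayesian updating should reduce the exponential dependence on the horizon, which is unavoidable for general trees \citep{kearns}, and supported this with a smoothness estimate for Dirichlet beliefs.

We ask how far the dependence can be reduced for an \emph{arbitrary} prior. With $S$ states and $A$ actions, merging nodes that have equal transition counts gives $H^{\CO(S^2A)}$ samples. A polynomial looks necessary, because one cannot stop updating the belief once the parameters are roughly known. Under a correlated prior, a remote digit of one transition probability may reveal which of two actions is fatal, and learning that digit may itself be risky. Nevertheless, we prove that $H^{o(1)}$ samples suffice.

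The rest of this section fixes the setting. Section~\ref{sec:main} gives the algorithm and the bounds, and Section~\ref{sec:related} compares them with earlier work. Complete proofs are in the Appendix.

\subsection{Markov Decision Processes}

An MDP $\mu$ has $S$ states, $A$ actions, a known initial state, known rewards $r(s)\in[0,1]$ and unknown transition probabilities $\mu(s'|s,a)$. Unknown rewards with finitely many values can be made part of the state. The discount factor is $\gamma=1-1/H$, and the utility is $(1-\gamma)\sum_{t\ge0}\gamma^tr(s_t)$. There are no resets.

We use an equivalent terminating form. A step from $s$ leads to $\win$ with probability $(1-\gamma)r(s)$, to $\loss$ with probability $(1-\gamma)(1-r(s))$, and to $s'$ with probability $\gamma\mu(s'|s,a)$. The expected utility is then the probability of winning. A \emph{row} is a pair $i=(s,a)$. An \emph{edge} $e$ is a row together with one of its $S+2$ outcomes, and $\mu_e$ is its probability. In a formula containing both $i$ and $e$, $i$ is the row of $e$.

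\subsection{Bayesian Reinforcement Learning}

The true MDP is drawn from a prior $\xi$. The Bayes-optimal value $V^*(\xi)$ is the largest expected utility of a history-dependent policy. The prior is accessible only through posterior samples.

\begin{definition}
A \emph{query} is a finite list of transitions $(s,a,s')$, real or hypothetical, which need not form a trajectory. The answer is an independent draw from the posterior given this list, or a fixed default MDP if the list has probability zero. An \emph{agent} is a randomised rule that interleaves queries with actions.
\end{definition}

\subsection{Bounds on the Value Function}

Drawing an MDP and solving it gives a stochastic upper bound on $V^*$ \citep{dimitrakakis}. The bound is loose because the solver uses information that the agent lacks. We shall penalise the solver for deviating from behaviour that depends only on observed data, and improve that behaviour iteratively. Each iteration adds one level of nested sampling, and the number of iterations is governed by the total penalty weight along a trajectory.

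Our main point is that a total weight of $(\log\log H)^{\CO(1)}$ is enough. A patient agent can gather data and return to where it was, so information is worth no more than the risk of gathering it. For a given MDP, this risk is substantial only when the counts come near one of a bounded number of critical values. The agent does not know these values, but the solver of a sampled MDP does, and the penalty can be concentrated there.

\section{Complexity of belief tree search}
\label{sec:main}

\begin{theorem}\label{thm:main}
For all $S$, $A$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every $H\ge16$ there is an agent that makes at most
\[
\exp\big(C(\log\log H)^{20}\big)
\]
queries in total and has expected utility at least $V^*(\xi)-\epsilon$ for every prior $\xi$.
\end{theorem}

In particular, its first action has expected regret at most $\epsilon$. Running it on $\CO(\epsilon^{-2})$ draws from the prior estimates $V^*(\xi)$ within $2\epsilon$ with probability $2/3$.

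We first divide trajectories into stages and attach weights to them. We then show that a penalised bound can be attained by an actual agent, and finally that this bound can be maximised with few samples.

\subsection{Assumptions and Notation}

Constants may depend on $S,A,\epsilon$. The symbol $o(1)$ refers to $H\to\infty$ and is uniform in the prior. We assume that $H$ is large. For bounded $H$, it suffices to compare all policies of a bounded depth on $\CO(1)$ prior draws. Put
\[
\ell=\lceil2\log_2H\rceil,\qquad \lambda=\log\ell,\qquad R=\lambda^3,\qquad \delta=2^{-\lceil4\log_2\ell\rceil}.
\]

Each row $i$ has a \emph{stack} $X_i(1),\dots,X_i(2^\ell)$ of edges drawn independently from $\mu$. Playing the row consumes its next entry. The pair $(\mu,X)$ is a \emph{scenario}. For a count vector $x=(x_i)$, let $X_x$ consist of the first $x_i$ entries of each stack, and let $m_e$ be the number of occurrences of $e$ in $X_x$.

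Stack positions are divided into \emph{octaves} $\{1\}$ and $(2^j,2^{j+1}]$. The latter is divided into \emph{batches} of length $\max\{1,\delta2^j\}$, and $\{1\}$ is also a batch. Fix a binary tree of intervals, of depth $\CO(\lambda)$, whose leaves are the batches and in which every octave is a node. A vector $x$ is \emph{on the grid} if each $x_i$ is zero or the end of a batch.

We call $\mu$ \emph{typical at $x$} if
\begin{equation}\label{eq:typical}
\big|\sqrt{m_e}-\sqrt{x_i\mu_e}\big|\le\sqrt R\quad\text{for all }e.
\end{equation}
A scenario is typical, with indicator $\typ$, if this holds at all grid points. We call $X_x$ \emph{balanced} if there is a circulation $w\ge0$ on the edges, zero on those leading to $\win$ or $\loss$, with
\begin{equation}\label{eq:balanced}
m_e/2-R\le w_e\le m_e\quad\text{for all }e.
\end{equation}

\subsection{Stages and Windows}

We define an auxiliary one-player game on the stacks. At the start of a \emph{stage}, the player is in a state $s$, has consumed $X_x$ for a grid point $x$, and has chosen a \emph{pending} row at $s$. Let $x^+$ be $x$ with the pending coordinate increased by one. The first stage has $x=x^+=0$ and no pending row.

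An \emph{epoch} begins with the first stage, and with each stage whose pending position is the first of an octave. There are $\CO(\ell)$ epochs, say at most $2^K$ with $K=\CO(\lambda)$. For $0\le k\le K$, partition the epochs into consecutive groups of $2^k$, the \emph{windows of level $k$}. At the start of a stage, the \emph{record} of its level-$k$ window consists of:
\begin{itemize}
\item The state $s_k$ and the count vector $y_k$ with which the window began.
\item The \emph{waypoint} $z_k$. Here $z_{k,i}$ is the right end of the smallest tree node containing $(y_{k,i},x^+_i]$, or $x_i$ if this interval is empty.
\item The set $E_k$ of edges traversed so far in the window, and for $e\in E_k$ the number $j_{k,e}$ of level-$k$ windows, including this one, in which $e$ has been traversed.
\end{itemize}
The waypoints are on the grid, and $x\le z_0\le\dots\le z_K$.

During a stage, the player plays the pending row and then acts freely. The stage ends when the process terminates, or when the player chooses a row $i$ whose count has reached $z_{0,i}$. That row becomes pending. All counts are then rounded up to the grid. The entries consumed by rounding are \emph{free}: they are observed, but cause no transition. The game is declared lost if the pending stack is exhausted or the consumed data are not balanced.

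The \emph{tag} $\tau$ of a stage consists of the stage and epoch numbers, $s$, $x$, the pending row, the records, and the counters needed to update the $j_{k,e}$. There are also two terminal tags, $\win$ and $\loss$. The tag does not contain $X_x$. A pair $(\tau,X_x)$, with $\tau$ non-terminal, is \emph{reachable} if some play on stacks with this prefix reaches $\tau$.

\begin{lemma}\label{lem:stages}
A play has at most $L=\CO(\ell\lambda)$ stages, and there are at most $N=\exp(\Theta(\lambda^2))$ tags. In every stage $z_{0,i}\le\max\{1,2x_i\}$, and at most $\delta x_i$ entries of row $i$ are free. A Bayes-optimal policy that ignores the free entries wins the game with probability at least $V^*(\xi)-o(1)$.
\end{lemma}

We call a quantity \emph{negligible} if it is at most $e^{-R}N^{\CO(1)}$. The probability of an atypical scenario is negligible (Lemma~\ref{lem:sampling}).

\subsection{The Risk of Gathering Data}

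For a deterministic stationary policy $\pi$, let $\kappa_i(\mu,\pi)$ be the probability of never returning to the state of row $i$ after playing $i$ and then following $\pi$. Balanced data identify routes whose risk is inversely proportional to past use.

\begin{lemma}\label{lem:routes}
Let $X_x$ be balanced. For each state $t$ there is a deterministic stationary policy $\pi_t$, determined by $X_x$, such that the following holds for every $\mu$ typical at $x$.
\begin{enumerate}
\item[(a)] If a set $E$ of non-terminal edges connects $v$ to $t$, ignoring directions, then $\pi_t$ fails to reach $t$ from $v$ with probability $\CO\big(\sum_{e\in E}R/(m_e+R)\big)$.
\item[(b)] Every row $i$ at $t$ satisfies $x_i\kappa_i(\mu,\pi_t)=\CO(R)$.
\end{enumerate}
\end{lemma}

The policy $\pi_t$ follows a spanning forest of maximum weight. Guided by this lemma, we fix a large constant $C_0$ and give the record of level $k$ the risk
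\begin{multline}\label{eq:risk}
\rho_k=C_0R\sum_{e\in E_k}\frac1{j_{k,e}}\\
+\sum_{i,\pi}\min\big\{1,(z_{k,i}-y_{k,i})\kappa_i(\mu,\pi)\big\}\,
\one\big\{y_{k,i}\kappa_i(\mu,\pi)\le C_0R\big\},
\end{multline}
where $\pi$ ranges over the $A^S$ deterministic stationary policies. For terminal tags put $\rho_0=\dots=\rho_K=0$. For all tags put $\rho_{K+1}=1$.

From now on $(\tau,\tau')$ ranges over pairs of tags that are consecutive in some play. Level $k\in\{0,\dots,K+1\}$ \emph{changes} if $k=0$, if $\tau'$ is terminal, or if the tags differ in record $k-1$ or record $k$. There is no record $K+1$. With $\eta=C_0R\sqrt\delta$, define the weight
\[
c_{\tau\tau'}=\eta+\sum_{k\text{ changes}}\big(\rho_k(\tau)+\rho_k(\tau')\big).
\]
It is an explicit function of $\mu$ and does not involve the prior.

\begin{lemma}\label{lem:weights}
For every $\mu$, the weights along any play sum to at most $B=\CO(\lambda^6)$.
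\end{lemma}

The reason is that a record changes only $\CO(\lambda)$ times per window, while different windows of one level use different nodes of the interval tree.

\subsection{A Penalised Bound}

A \emph{stage rule} at a reachable pair $(\tau,X_x)$ is a non-anticipating way of playing that stage. A deterministic rule defines the function
\[
(\tau',X_{z_0})\mapsto\one\{\text{the next tag is }\tau'\}.
\]
Let $G(\tau,X_x)$ be the convex hull of these functions and zero. A \emph{table} $g$ has one entry $g[\tau,X_x]\in G(\tau,X_x)$ for each reachable pair, and is zero elsewhere. We write $g_{\tau\tau'}(X)$ for its values on the stacks $X$. The entries need not fit together to form a policy. In each polytope $G(\tau,X_x)$, fix a finite subset that contains zero and is $e^{-R}$-dense in the supremum norm. A table is \emph{rounded} if its entries lie in these subsets.

Let $F(X)$ be the convex hull of the vectors $(\one\{\tau\text{ is followed by }\tau'\})_{\tau,\tau'}$ of all plays possible on $X$. Put $\zeta=N^{-2}$, $\beta=12B/\epsilon$ and
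\[
d(u,v)=(u+\zeta)\log\frac{u+\zeta}{v+\zeta}-u+v .
\]
For a typical scenario, define
\begin{equation}\label{eq:psi}
\Psi(\mu,X;g)=\max_{f\in F(X)}\Big\{\sum_\tau f_{\tau,\win}-\beta\sum_{\tau,\tau'}c_{\tau\tau'}\,d\big(f_{\tau\tau'},g_{\tau\tau'}(X)\big)\Big\}.
\end{equation}
For an atypical one, put $\Psi=0$. The maximiser sees the MDP and all future transitions, and the total weight it faces is far smaller than the number of stages. Even so, its foresight is worth almost nothing.

\begin{lemma}\label{lem:rounding}
There is a randomised controller that reads at most $e^{2R}$ entries of a table and has the following property. For every MDP $\mu$ and every rounded table $g$, its expected utility in $\mu$ is at least
\[
\E_X\Psi(\mu,X;g)-\epsilon/3-o(1).
\]
\end{lemma}

This is the central step. By the minimax theorem, it suffices to treat a known distribution of $(\mu,g)$. We write the corresponding optimal value at a tag as the conditional expectation of a sum with one term per level. The term of level $k$ is bounded by $\rho_k$, and stays the same unless that level changes.

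\subsection{The Search Algorithm}

It remains to find a table with $\E\Psi$ close to $V^*(\xi)$. A \emph{cell} is a class of prefixes $X_x$ that share the grid point $x$ and the numbers $\lfloor e^R\sqrt{m_e}\rfloor$. Fix one representative of each cell. All prefixes in a cell will share their posterior samples. Let
\[
T=\big\lceil3\beta B\log(1+N^2)/\epsilon\big\rceil=\CO(\lambda^{14}),\qquad M=\lceil e^{C_1R^2}\rceil,
\]
where $C_1$ is a large constant.

\begin{algorithm}[ht]
\caption{Penalised belief tree search. Quantities are evaluated only when needed, and all draws are stored.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $g^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE For typical $(\mu,X)$, let $f^t(\mu,X)$ attain the maximum in $\Psi(\mu,X;g^t)$.
\FOR{each cell}
\STATE Draw $\mu_1,\dots,\mu_M$ from the posterior at its representative.
\STATE For each reachable $(\tau,X_x)$ in the cell, minimise over $g\in G(\tau,X_x)$
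\[
\sum_{j=1}^M\E_{\mu_j}\Big[\typ\sum_{\tau'}c_{\tau\tau'}\,d\big(f^t_{\tau\tau'},g_{\tau\tau'}\big)\Bigm|X_x\Big],
\]
where $\E_{\mu_j}$ sets $\mu=\mu_j$ and extends the stacks using $\mu_j$.
\STATE Round the minimiser to obtain $g^{t+1}[\tau,X_x]$.
\ENDFOR
\ENDFOR
\STATE Choose $t<T$ uniformly and run the controller of Lemma~\ref{lem:rounding} on $g^t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
For $\mu\sim\xi$, the table chosen by Algorithm~\ref{alg:main} satisfies
\[
\E\Psi(\mu,X;g^t)\ge V^*(\xi)-\epsilon/3-o(1).
\]
Any one of its entries can be evaluated with $\exp(\CO(\lambda^{20}))$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stored draws have the same law as draws made in advance, so the table is independent of the true MDP. By Lemmas~\ref{lem:rounding} and~\ref{lem:search}, the expected utility is at least $V^*(\xi)-2\epsilon/3-o(1)$. The number of queries is at most $e^{2R}\exp(\CO(\lambda^{20}))$, and $\lambda=\CO(\log\log H)$.
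\end{proof}

\subsection{Lower Bounds for Bayesian RL}

The dependence on the horizon cannot be removed altogether.

\begin{proposition}\label{prop:log}
With three states and two actions, an agent that is within $1/4$ of $V^*(\xi)$ for every prior needs $\Omega(\log H)$ queries.
\end{proposition}

Moreover, sampling at hypothetical beliefs is essential to Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:root}
Suppose an agent may query only its actual history. With six states and $A\ge3$ actions, it needs $\Omega(H^{(A-2)/6})$ queries to be within $1/20$ of $V^*(\xi)$ for every prior.
\end{proposition}

\section{Conclusions and related work}
\label{sec:related}

The bounds for sparse sampling \citep{kearns}, for the flat searches of \citet{dimitrakakis}, and for search over sampled policies \citep{grover} are exponential in the horizon. Other guarantees depend on a covering number of the beliefs \citep{lee}, on the time needed to identify the MDP \citep{arumugam}, or on a smooth prior density \citep{rimon}. \citet{kolter} assume Dirichlet priors and allow polynomially many steps that are not near-optimal. \citet{bordais} approximate infinite-horizon values when the prior is an explicit finite list of MDPs. We know of no earlier subpolynomial bound that is uniform over priors. Proposition~\ref{prop:root} shows that root sampling \citep{guez} cannot achieve one.

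Horizon-free results in episodic learning \citep{li,zhang} count episodes in a single MDP that can be reset. Here there is one life, mistakes can be irreversible, and the benchmark exploits every correlation in the prior. Their use of stationary policies to gather data is similar in spirit to Lemma~\ref{lem:routes}.

Several of our tools are borrowed. Penalising foresight is the idea of information relaxation \citep{brown}. Alternating between scenario problems and a non-anticipative average goes back to progressive hedging \citep{rockafellar}, and the convergence argument in Lemma~\ref{lem:search} is that of \citet{csiszar}. Evaluating a few iterations by nested simulation follows \citet{chen} and \citet{jaillet}. Stacks are used as in \citet{wilson}, and the windows resemble the logarithmic method of \citet{bentley}. The new part is the decomposition of the value function behind Lemmas~\ref{lem:weights} and~\ref{lem:rounding}, which makes so few iterations sufficient.

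The number of posterior samples needed for near-Bayes-optimal behaviour thus lies between $\Omega(\log H)$ and a quasi-polynomial function of $\log H$. We have not determined whether a polynomial in $\log H$ is enough. The result is also information-theoretic. Its constants are very large, and neither the convex programs nor the minimax controller is claimed to be efficiently computable. A comparable bound on running time remains open.

\appendix
\section{Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem:stages}]
Within an epoch, each new stage creates or strictly enlarges the tree node that defines $z_{0,i}$ for the pending row. An epoch therefore has $\CO(\lambda)$ stages. A tag consists of $\CO(\lambda)$ items, each with $\ell^{\CO(1)}$ values, which gives $N$.

The interval $(y_{0,i},x_i^+]$ lies in one octave, since entering an octave starts an epoch. If the interval is nonempty and this octave is $(2^j,2^{j+1}]$, then $2^j\le x_i$. The bounds on $z_{0,i}$ and on the free entries follow. In particular, $\sum1/p\le\delta L=o(1)$, where the sum is over all free positions $p$ of one row.

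Under a policy that ignores free entries, the actual transitions have their usual law. We must bound the probability that the game is declared lost. Exhausting a stack takes at least $H^2/2$ actual steps, which has probability $o(1)$. Whether position $p$ is free is decided before $X_i(p)$ is seen. Hence, for $\mu_e>0$,
\[
\E\sum_{p\text{ free}}\frac{\one\{X_i(p)=e\}}{p\,\mu_e}\le\delta L .
\]
With probability $1-o(1)$, all these sums are at most $1/4$ and the scenario is typical. Then at every stage the number of free occurrences of $e$ is at most $x_i\mu_e/4\le(m_e+R)/2$. The actual transitions form a walk. Removing a simple path between its endpoints leaves a circulation, which satisfies \eqref{eq:balanced}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:routes}]
Consider the network with edge weights $w_e$ from \eqref{eq:balanced}, and an additional \emph{killing} edge of weight $4R$ from each state to a cemetery $\dagger$. Let $h(v)$ be the probability that the weighted random walk from $v$ reaches $\dagger$ before $t$. Write $e^-,e^+$ for the tail and head of $e$. For $v\ne t$,
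\[
\sum_{e:\,e^-=v}w_e\big(h(v)-h(e^+)\big)=4R(1-h(v))\le4R .
\]
Fix $a\ge0$ and sum over $W=\{v:h(v)>a\}$. Subtract the identity
\[
\sum_ew_e\big[(h(e^-)-a)_+-(h(e^+)-a)_+\big]=0,
\]
which holds because $w$ is a circulation. This gives $\sum w_e|h(e^+)-a|\le4SR$, where the sum is over edges with exactly one end in $W$. For a given edge, let $a$ tend to $h(e^-)$ from the side of $h(e^+)$. By \eqref{eq:balanced},
\begin{equation}\label{eq:gradient}
|h(e^+)-h(e^-)|\le\min\{1,4SR/w_e\}=\CO\big(R/(m_e+R)\big).
\end{equation}

We use the forest formula \citep[Ch.~6, \S3]{freidlin}. A \emph{forest} chooses one outgoing edge at each state other than $t$, without cycles, and its weight is the product of the edge weights. If some forest has positive weight, the probability of reaching $\dagger$ before $t$ from $v$ is the total weight of the forests leading $v$ to $\dagger$, divided by the total weight of all forests. There are $\CO(1)$ forests.

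Let $F^*$ be a forest of maximum weight $w^*$. Its edges have weight at least $4R$, since any edge can be replaced by a killing edge. Let $\pi_t$ play the row of the edge chosen by $F^*$, and an arbitrary action where $F^*$ chooses a killing edge.

Form a second network. At states of the latter kind it has only the killing edge. At the other states it has the edges of the chosen row, with weights $x_i\mu_e$ and with terminal edges leading to $\dagger$. Its absorption probability $h'(v)$ at $\dagger$ bounds the failure probability of $\pi_t$ from above. By \eqref{eq:typical} and \eqref{eq:balanced},
\[
w_e/2-R\le x_i\mu_e\le4w_e+6R .
\]
So $F^*$ has weight at least $4^{-S}w^*$ in the second network.

Take a forest of the second network that leads $v$ to $\dagger$, and replace each edge with $w_e<4R$ by a killing edge. The result is a forest of the first network that leads $v$ to $\dagger$, so its weight is $\CO(h(v)w^*)$. The original forest weighs at most $6^S$ times as much. Thus $h'(v)=\CO(h(v))$, and (a) follows from \eqref{eq:gradient} and $h(t)=0$.

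For (b), the probability of not returning after an edge $e$ of row $i$ is $\CO(R/(m_e+R))$. This follows from (a), or from $m_e\le2R$ if $e$ is terminal. Multiply by $x_i\mu_e\le2(m_e+R)$ and sum over $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix a level $k\le K$. The risk $\rho_k$ is nondecreasing within a window. We first sum its last values over the windows. For each edge, the numbers $j_{k,e}$ are distinct and at most $L$, so the first part of \eqref{eq:risk} contributes $\CO(R\lambda)$.

For the second part, fix $i,\pi$ with $\kappa=\kappa_i(\mu,\pi)>0$. A window contributes at most $\min\{1,|I|\kappa\}$, where $I$ is the node that defines $z_{k,i}$. It contributes only if $\min I\le C_0R/\kappa+1$. The intervals $(y_{k,i},x_i^+]$ of different windows meet disjoint sets of batches. Their nodes are therefore distinct, because an interval whose smallest node is internal meets both batches at the boundary between that node's children. Nodes of equal depth are disjoint, so those that contribute have total length at most $C_0R/\kappa$ once the last is omitted. Each depth thus contributes at most $C_0R+1$, and the total is again $\CO(R\lambda)$.

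A record changes $\CO(\lambda)$ times in its window. A window of level $k\ge1$ contains at most two windows of level $k-1$, and an epoch has $\CO(\lambda)$ stages. Hence level $k$ changes $\CO(\lambda)$ times per window, counting entry and exit, and contributes $\CO(R\lambda^2)$ in total. Level $K+1$ contributes $\CO(\lambda)$, and $\eta L=o(1)$. Summing over the levels gives $\CO(R\lambda^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
\emph{Step 1: reduction to a known distribution.}
Handicap the controller by letting each read cause an immediate loss with probability $e^{-R}$. The probability of surviving more than $e^{2R}$ reads is $o(1)$, so it suffices to find a handicapped controller, with no limit on reads, that has the stated performance. Stopping after $H^2$ actions also costs $o(1)$. There are finitely many deterministic controllers that stop by then and read no entry twice. By the minimax theorem, it is enough to fix a finitely supported distribution of $(\mu,g)$ and show that some controller wins with probability at least $\E\Psi-\epsilon/3-o(1)$. Given $(\mu,g)$, the stacks are drawn from $\mu$.

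For a grid point $x$, let $\CF_x$ be generated by $X_x$ and the entries $g[\tau,X_{x(\tau)}]$ for all tags with count vector $x(\tau)\le x$. These $\sigma$-fields increase with $x$. Let $U(s,x)$ be the best winning probability, conditional on $\CF_x$, of a handicapped controller that knows $\CF_x$ and starts a fresh run of $\mu$ in state $s$. Write $U_\tau=U(s,x)$ for a non-terminal tag, $U_\win=1$ and $U_\loss=0$. Put $\nu=Ne^{-R}+1-\typ$, so that $\E\nu$ is negligible.

\emph{Step 2: three inequalities.}
Information can be ignored, so for $x\le z$,
\begin{equation}\label{eq:u1}
U(s,x)\le\E[U(s,z)\mid\CF_x].
\end{equation}

Next, consider an $\CF_x$-measurable procedure that starts in $s$, makes $z_i-x_i$ designated plays of each row $i$ among its other moves, and ends in $s'$. Suppose it fails with probability $q(\mu)$. Couple the designated plays with the next stack entries. After a success the controller knows $X_z$, can learn $\CF_z$ with at most $N$ reads, and can continue optimally. Hence
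\begin{equation}\label{eq:u2}
U(s,x)\ge\E[U(s',z)-q(\mu)\mid\CF_x]-Ne^{-R}.
\end{equation}

Finally, let an $\CF_x$-measurable stage rule at a reachable pair $(\tau,X_x)$ lead to the random tag $\tau'$. Then
\begin{equation}\label{eq:u3}
U_\tau\ge\E[U_{\tau'}-\nu\mid\CF_x]-\eta .
\end{equation}
Indeed, a controller can follow the rule, invent the free entries using the estimate $\hat\mu$ of Lemma~\ref{lem:sampling}(b), read the corresponding table entries, and continue as if its data were real. There are at most $\delta x_i$ free entries in row $i$. If $\mu$ is typical at $x$, their real and invented laws are at total variation distance $\CO(R\sqrt\delta)\le\eta$, by Lemma~\ref{lem:sampling}(b) and Pinsker's inequality.

\emph{Step 3: decomposition of the value.}
For a non-terminal tag $\tau$, put $(s_{-1},z_{-1})=(s,x)$. Let $v_k=U(s_k,z_k)$ for $-1\le k\le K$, let $v_{K+1}=0$, and define
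\[
\Delta_k=v_{k-1}-\E[v_k\mid\CF_{z_{k-1}}],\qquad0\le k\le K+1 .
\]
Then $U_\tau=\E[\sum_k\Delta_k\mid\CF_x]$. We claim that whenever $(\tau,X_x)$ is reachable,
\begin{equation}\label{eq:drift}
|\Delta_k|\le\E[\rho_k+\nu\mid\CF_{z_{k-1}}].
\end{equation}

This is clear for $k=K+1$. For $k\le K$, consider $s_{k-1}$, $s_k$ and the states of all rows with $z_{k,i}>z_{k-1,i}$. They have all been visited in the current level-$k$ window, so $E_k$ connects them. Also, $m_e\ge j_{k,e}$ for $e\in E_k$, and $X_x$ is balanced. Use the routes of Lemma~\ref{lem:routes} as follows. Start in $s_{k-1}$, travel to each of these rows in turn, play it $z_{k,i}-z_{k-1,i}$ times with a return after each play, and finish in $s_k$. Apart from the returns, this takes at most $SA+1$ trips. Since $y_{k,i}\le x_i\le z_{k-1,i}$, the failure probability is at most $\rho_k$ when $\mu$ is typical at $x$. So \eqref{eq:u2} gives the lower bound on $\Delta_k$.

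For the upper bound, \eqref{eq:u1} gives $v_{k-1}\le\E[U(s_{k-1},z_k)\mid\CF_{z_{k-1}}]$. Now apply \eqref{eq:u2} at $z_k$ to a single trip from $s_k$ to $s_{k-1}$. This proves \eqref{eq:drift}.

Let $[\,\cdot\,]$ denote truncation to $[-1,1]$ in the next formula, and define
\[
\Phi_\tau=\sum_{k=0}^{K+1}\rho_k\left[\frac{\Delta_k}{\E(\rho_k\mid\CF_{z_{k-1}})}\right],\qquad\Phi_\win=1,\qquad\Phi_\loss=0 .
\]
A term with zero denominator is zero. The $k$th term has absolute value at most $\rho_k$. For $k\ge1$, it depends on the tag only through records $k-1$ and $k$. Hence, in every scenario,
\begin{equation}\label{eq:lipschitz}
\psi_{\tau\tau'}:=\Phi_{\tau'}-\Phi_\tau-\eta\quad\text{satisfies}\quad|\psi_{\tau\tau'}|\le c_{\tau\tau'} .
\end{equation}
The conditional expectation of the $k$th term given $\CF_{z_{k-1}}$ is $\Delta_k$ truncated at $\pm\E[\rho_k\mid\CF_{z_{k-1}}]$. By \eqref{eq:drift}, on reachable pairs,
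\begin{equation}\label{eq:projection}
\big|\E[\Phi_\tau\mid\CF_x]-U_\tau\big|\le(K+2)\,\E[\nu\mid\CF_x].
\end{equation}

\emph{Step 4: summation.}
Fix $\tau$. The entry $g[\tau,X_x]$ is $\alpha$ times the transition law of a randomised stage rule, where $\alpha\in[0,1]$ and the rule are $\CF_x$-measurable. In particular $\sum_{\tau'}g_{\tau\tau'}=\alpha$. For non-terminal $\tau'$ with count vector $x'$, the variable $g_{\tau\tau'}$ is $\CF_{x'}$-measurable and vanishes unless $(\tau',X_{x'})$ is reachable. So by \eqref{eq:projection}, replacing $\Phi$ by $U$ in $\E\sum_{\tau'}g_{\tau\tau'}\psi_{\tau\tau'}$ causes a negligible error. By \eqref{eq:u3}, this expectation is at most a negligible quantity. The same holds after summing over $\tau$.

We have $d(u,v)\ge(\sqrt{u+\zeta}-\sqrt{v+\zeta})^2$. It follows that, for $0<a\le1$,
\[
|u-v|\le a(u+\zeta)+(2/a)\,d(u,v).
\]
Take $a=\epsilon/(6B)$, so that $2/a=\beta$. For $f\in F(X)$, Lemma~\ref{lem:weights} gives $\sum c\,(f+\zeta)\le2B$, where sums run over $(\tau,\tau')$. Telescoping from the initial tag $\tau_0$ and using \eqref{eq:lipschitz},
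\begin{align*}
\sum_\tau f_{\tau,\win}&\le\Phi_{\tau_0}+\eta L+\sum f\psi\\
&\le\Phi_{\tau_0}+\eta L+\sum g\psi+\epsilon/3+\beta\sum c\,d(f,g).
\end{align*}
So $\Psi\le\Phi_{\tau_0}+\eta L+\sum g\psi+\epsilon/3$ in typical scenarios. The right side has absolute value $N^{\CO(1)}$, so atypical scenarios contribute negligibly. Taking expectations gives $\E\Psi\le\E U_{\tau_0}+\epsilon/3+o(1)$. A controller can learn $\CF_0$ with at most $N$ reads, and then wins with probability at least $\E U_{\tau_0}-Ne^{-R}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $f^*(X)\in F(X)$ be the play of a deterministic Bayes-optimal policy that ignores free entries. Since the policy is non-anticipating, $f^*$ is also a table. Write $D(u,v)=\E[\typ\sum c\,d(u,v)]$, where the expectation includes the draws of the algorithm.

The function $d$ is the Bregman divergence of $(u+\zeta)\log(u+\zeta)$. So the first-order condition for $f^t$ shows that the objective in \eqref{eq:psi} at $f^t$ exceeds that at $f^*$ by at least $\beta\sum c\,d(f^*,f^t)$. With Lemma~\ref{lem:stages},
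\begin{equation}\label{eq:three}
\E\Psi(\mu,X;g^t)\ge V^*(\xi)-o(1)-\beta\big(D(f^*,g^t)-D(f^*,f^t)\big).
\end{equation}
We claim that
\begin{equation}\label{eq:four}
D(f^*,g^{t+1})\le D(f^*,f^t)+\text{a negligible quantity}.
\end{equation}
Rounding has a negligible effect, so let $g$ be the unrounded minimiser at $(\tau,X_x)$. Since $\log a\ge1-1/a$,
\[
d(f^*,f^t)-d(f^*,g)\ge(f^*-g)\Big(1-\frac{f^t+\zeta}{g+\zeta}\Big).
\]
The right side is the derivative of $d(f^t,\cdot)$ at $g$ in the direction $f^*-g$. Multiply it by $\typ c_{\tau\tau'}$, sum over $\tau'$, and take its expectation over the continuation of the stacks. By optimality of $g$, the average of the result over $\mu_1,\dots,\mu_M$ is nonnegative. It remains to replace this average by the posterior expectation given $X_x$.

Let $y$ range over the values of $X_{z_0}$. The coefficients $f^*-g$ and $(f^*-g)/(g+\zeta)$ are functions of $(\tau',y)$ bounded by $1/\zeta$. They multiply the two vectors
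\[
b_\mu(\tau',y)=\E_\mu\big[\typ\,c_{\tau\tau'}\,\varphi\,\one\{X_{z_0}=y\}\mid X_x\big],\qquad\varphi\in\{1,\ f^t_{\tau\tau'}+\zeta\}.
\]
It therefore suffices that the empirical mean of each vector be negligibly far, in expected $\ell_1$ distance, from its posterior mean. Let $P_\mu$ be the law of $y$ when $X_x$ is extended using $\mu$. Then $0\le b_\mu\le2BP_\mu(y)$, and $b_\mu=0$ unless $\mu$ is typical at $x$.

The bias caused by sampling at the representative is negligible on average, by Lemma~\ref{lem:sampling}(c). The new draws are independent of those that determine $f^t$. Bounding each coordinate by its standard deviation and applying Cauchy--Schwarz, the sampling error is at most
\[
\frac{2BN}{\sqrt M}\ \sup_{\mu\text{ typical at }x}\Big(\sum_y\frac{P_\mu(y)^2}{P_{\hat\mu}(y)}\Big)^{1/2}.
\]
The inner sum equals $\prod_i(1+\chi_i^2)^{z_{0,i}-x_i}$, with $\chi_i^2$ as in Lemma~\ref{lem:sampling}(b). Since $z_{0,i}-x_i\le x_i+1$, it is $e^{\CO(R^2)}$. The error is thus negligible for large $C_1$. Summing over $\tau$ proves \eqref{eq:four}.

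Since $d(u,0)\le u\log(1+1/\zeta)$, we have $D(f^*,g^0)\le B\log(1+N^2)$. Average \eqref{eq:three} over $t<T$ and use \eqref{eq:four}. The divergences telescope, which gives the first assertion.

For the cost, let $Q_t$ bound the number of queries that determine all entries of $g^t$ in one cell. For a fixed $\mu$, the function $f^t(\mu,\cdot)$ depends only on entries at prefixes that satisfy \eqref{eq:typical}. These lie in $e^{\CO(R)}$ cells, because there are $\ell^{\CO(1)}$ grid points and $\CO(e^R\sqrt R)$ possibilities per edge. Hence $Q_0=0$ and $Q_{t+1}\le M(1+e^{\CO(R)}Q_t)$. It follows that $Q_t\le\exp(\CO(R^2T))=\exp(\CO(\lambda^{20}))$ for all $t\le T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
The states are a start, an absorbing goal and an absorbing trap. Only the goal has reward, equal to one. Let $p_j=10^{-8j}$, and let $n=\Theta(\log H)$ be the largest integer with $10^4/p_n\le H$. For labels $b\in\{0,1\}^n$, the prior $\xi_b$ is uniform on $n$ MDPs. In the $j$th, both actions lead from the start to the goal with probability $p_j$, and action $b_j$ also leads to the trap with probability $10^4p_j$. Otherwise the state is unchanged.

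Let phase $j$ end at step $100/p_j$, and play $1-b_j$ in this phase. In MDP $j$, the risk of the trap in earlier phases is at most $0.01$. The probability of staying at the start throughout phase $j$ is at most $e^{-99}$, and discounting costs at most $0.01$. So $V^*(\xi_b)\ge0.97$.

Now let $b$ be uniform. The likelihood of a query under MDP $j$ is a known function $L_j(b_j)$. A posterior draw is $\arg\max_jL_j(b_j)/E_j$, with independent standard exponential variables $E_j$. To find it, reveal the unknown labels in decreasing order of $\max_aL_j(a)/E_j$, until one attains its own maximum. Each does so with probability at least $1/2$. Hence $q$ queries reveal at most $2q$ labels in expectation, and the other labels remain uniform.

Run the agent along the history that never leaves the start. This determines its queries and actions. Suppose $b_j$ is never revealed. With conditional probability at least $1/2$, action $b_j$ is used in at least half of the first $1/(100p_j)$ steps. In that case MDP $j$ yields at most $0.01+e^{-50}$. The average utility is therefore at most $0.51+q/n$, which forces $q\ge0.21n$.
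\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
At the start, the agent chooses between an absorbing state with reward $3/4$ and a laboratory with two states and no reward. Inside the laboratory, each of $k=A-2$ actions leads to its first state with probability $p_a$, and otherwise to its second. The other two actions are exits. One leads to an absorbing goal with reward one, and the other to a trap with reward zero. The vector $p$ is uniform on $\{1/n,\dots,1\}^k$, where $n=\lfloor H^{1/3}\rfloor$.

Under the prior $\xi_0$, the correct exit is an independent fair bit, so entering is worth at most $1/2$. Under $\xi_h$ it is $h(p)$, for a fixed function $h$. Then $H^{3/4}$ trials of each action identify $p$ with probability $1-o(1)$, so entering is worth $1-o(1)$. The agent must therefore enter with probability at most $1/5+o(1)$ under $\xi_0$, and at least $4/5-o(1)$ under every $\xi_h$. This decision is based on prior draws alone. For uniformly random $h$, the two laws of $q$ draws can be coupled to agree unless two draws share the same $p$. That event has probability at most $q^2/n^k$, so $q=\Omega(n^{k/2})$.
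\end{proof}

\section{Bounds for multinomial data}

\begin{lemma}\label{lem:sampling}
Fix a grid point $x$.
\begin{enumerate}
\item[(a)] Under every $\mu$, condition \eqref{eq:typical} fails with probability $\CO(e^{-R})$.
\item[(b)] Let $\hat\mu_e=(m_e+1)/(x_i+S+2)$. If $\mu$ is typical at $x$, then for each row
\[
\chi_i^2:=\sum_{e\text{ in row }i}(\mu_e-\hat\mu_e)^2/\hat\mu_e=\CO\big(R^2/(x_i+1)\big).
\]
\item[(c)] Under every prior, the expected total variation distance between the posteriors at $X_x$ and at the representative of its cell is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between distributions $p$ and $q$ is at least $\sum_e(\sqrt{p_e}-\sqrt{q_e})^2$. So (a) follows from the Chernoff bound. For (b), \eqref{eq:typical} gives $|x_i\mu_e-m_e|\le3R\sqrt{m_e+1}$, and we substitute.

For (c), let $m$ and $m'$ be the two tables of edge counts, and put
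\[
D_m(\mu)=\sum_em_e\log\frac{m_e}{x_i\mu_e}\ \ge\ \sum_e\big(\sqrt{m_e}-\sqrt{x_i\mu_e}\big)^2 .
\]
The posterior at $m$ is $e^{-D_m}\xi/Z_m$, where $Z_m$ normalises it. The multinomial probability of $m$ is at most $e^{-D_m(\mu)}$, so $Z_m$ is at least the marginal probability of $m$. There are $e^{\CO(\ell)}$ tables of counts. Hence $Z_m\ge e^{-\ell^2/4}$, except with negligible probability.

Let $\Theta$ be the set of $\mu$ with $|\sqrt{m_e}-\sqrt{x_i\mu_e}|\le\ell$ for all $e$. Outside $\Theta$, both $D_m$ and $D_{m'}$ are at least $(\ell-1)^2$. Since $|\sqrt{m_e}-\sqrt{m'_e}|\le e^{-R}$, the integers $m_e$ and $m'_e$ can differ only if $\sqrt{m_e}\ge e^R/3\ge2\ell$. In that case $|m'_e-m_e|\le3e^{-R}\sqrt{m_e}$. On $\Theta$, either both divergences are infinite, or
\[
D_{m'}-D_m=\sum_em'_e\log\frac{m'_e}{m_e}+\sum_e(m'_e-m_e)\log\frac{m_e}{x_i\mu_e}.
\]
The first sum lies between $0$ and $\sum_e(m'_e-m_e)^2/m_e=\CO(e^{-2R})$. The second is $\CO(\ell e^{-R})$. So the two unnormalised posteriors agree on $\Theta$ up to a factor $1+\CO(\ell e^{-R})$, and their mass outside $\Theta$ is a negligible fraction of $Z_m$.
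\end{proof}

\end{document}
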